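# Random Projection Is Gaussian Blur: What a Fidelity Auditor Measures on Generative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A fidelity auditor for generative data may compress real and synthetic samples by a random projection, treat the embeddings as Gaussian, and estimate their total variation (TV) distance with a classifier. We identify the distance that survives the projection. For data of total variance one, keeping $k$ random projections has asymptotically the same effect on TV as adding Gaussian noise of variance $1/k$ to every original coordinate and disclosing one noisy measurement of the squared norm. The equivalence holds for most projection matrices, up to a factor $1+o(1)$ in $k$. It assumes no convexity, independence or density. It covers all pairs of laws with a Poincaré inequality, including outputs of Lipschitz generators, whenever $k\log(2/\varepsilon)=o(N)$. Here $N$ is the effective dimension and $\varepsilon$ is a dequantization noise level, which may be very small. It follows that embeddings of such data are Gaussian in TV for $k=o(N^{2/3})$. More generally, laws that share $r$ moments are indistinguishable for $k=o(N^{r/(r+1)})$. All of these exponents are sharp.

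## 1 Introduction

Tao, Xu, Wang, Suh and Cheng [1] audit generative data through the identity between TV distance and Bayes risk. Their convergence theory concerns Gaussian distributions and a quadratic classifier. To apply it to images, they pass to embeddings, among them a Gaussian random projection, and assume that the embeddings are normal. They then rank generators by the estimated distance.

This leaves two questions. The first is what the embedded distance says about the original distributions. It depends on a random matrix, and data processing shows only that it is a lower bound. The second is whether the normality assumption is justified. The output of a neural generator need not be log-concave and need not have a density, so the central limit theorem for convex bodies does not apply.

We answer both questions. For laws $\mathbb P,\mathbb Q$ of total variance one and a Gaussian matrix $G$ with $k$ rows, the main result reads informally

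$$\mathrm{TV}(G\mathbb P,\,G\mathbb Q)\;\approx\;\mathrm{TV}\big(\mathbb P*\mathcal N(0,I/k),\ \mathbb Q*\mathcal N(0,I/k)\big).$$

The right side is deterministic and is a distance between laws on the original space. The embedding dimension is therefore a resolution parameter. Theorem 2.3 proves the equivalence under two conditions on the data, a thin shell and incompressibility. It covers the Jensen–Shannon and Hellinger divergences as well. Theorem 3.2 derives it for all laws with a Poincaré inequality, with arbitrary means and scales.

The idea is to follow the posterior probability that a sample is real. To leading order, one more projection and one more blurred copy of the sample move this probability by the same amount. We exchange the two kinds of observation one at a time. The errors are controlled by increments of two bounded martingales, so their average vanishes.

The blurred distance is much easier to analyze than the projected one. From it we obtain the thresholds $N^{r/(r+1)}$ (Theorem 3.4). The case $r=2$ shows that the quadratic class of [1] is asymptotically Bayes optimal on embedded generative data for $k=o(N^{2/3})$. Beyond that dimension the normality assumption can fail completely.

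### 1.1 Related Work

**Gaussian marginals.** The study of typical projections goes back to Sudakov [2] and to Diaconis and Freedman [3]. Under thin-shell and covariance conditions alone, Meckes [4] showed that Gaussian behavior persists up to dimension about $2\log p/\log\log p$ and no further. Reeves [5] gave Wasserstein and entropy bounds containing terms exponential in $k$. His two-copy formula for a squared density is used in Appendix A.2. For log-concave laws, Klartag [6] and Eldan and Klartag [7] reach a small power of the dimension. For one-dimensional marginals, nearly optimal rates are known under a Poincaré inequality [8], and optimal rates under log-concavity [9, 10]. These works compare one projected law with a Gaussian. Theorem 2.3 compares two arbitrary projected laws, also in dimensions where neither is close to Gaussian.

**Random measurements and Gaussian channels.** In random linear estimation, the mutual information is known to reduce to that of a Gaussian channel [11, 12]. Those results concern independent coordinates and have error $o(p)$, which cannot resolve a binary label. For sparse regression, Ingster, Tsybakov and Verzelen [13] found detection boundaries related to those of the Gaussian sequence model, including the additional role of the response variance. Our interpolation is of Lindeberg type. Averaging over the amount of side information to control posterior correlations is an idea from [14, 12]. The expansion in Lemma 3.3 is related to the iterated Poincaré arguments of [15, 16]. See [17] for other links between Poincaré inequalities and Gaussian channels.

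**Fidelity auditing.** Gaussian embeddings are also the working model in the analysis of the Fréchet Inception Distance [18]. Seddik et al. [19] model GAN data as Lipschitz images of Gaussian vectors and prove Gaussian universality for Gram matrices. Hore and Barber [20] study *blurred TV*, the distance after convolution, as a target for distribution-free inference. We show that a random projection computes this distance.

### 1.2 Preliminaries

All objects depend on a suppressed index tending to infinity. The ambient dimension $p$ is unrestricted. The letter $C$ denotes constants, and $\|\cdot\|$ is the Hilbert–Schmidt norm on tensors.

The label $Y$ is uniform on $\{0,1\}$. The sample $X\in\mathbb R^p$ has law $\mathbb P$ if $Y=1$ and law $\mathbb Q$ if $Y=0$. Its marginal law is $\mathbb D=(\mathbb P+\mathbb Q)/2$. For an observation of $X$, let $\eta$ be the posterior probability of $Y=1$. The TV distance between the two laws of the observation is $\mathbb E|2\eta-1|$, which is one minus twice the Bayes risk. The Jensen–Shannon divergence, the squared Hellinger distance and the negatives of all cost-weighted Bayes risks also have the form $\mathbb E\Phi(\eta)$, with $\Phi$ convex and continuous on $[0,1]$.

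## 2 Total Variation Distance after Random Projection

### 2.1 Two Observation Models

Fix $0<\varepsilon\le1$ and put $\sigma^2=1+\varepsilon^2$. All Gaussian variables below are independent.

A **projection** is a pair $(g_i,U_i)$, where

$$U_i=\langle g_i,X\rangle+\varepsilon\xi_i,\qquad g_i\sim\mathcal N(0,I_p),\quad \xi_i\sim\mathcal N(0,1).$$

Let $G$ have rows $g_i$. Write $\mathrm{Proj}_\Phi(\ell)=\mathbb E[\Phi(\eta)\mid G]$ when the observation consists of the first $\ell$ projections.

A **blurred copy** is $T(X)+Z_i$, where

$$T(x)=\Big(\frac{x}{\sigma},\ \frac{|x|^2}{\sqrt2\,\sigma^2}\Big),\qquad Z_i\sim\mathcal N(0,I_{p+1}).$$

Observing $s$ blurred copies is equivalent to observing $\sqrt s\,T(X)+Z$. Write $\mathrm{Blur}_\Phi(s)=\mathbb E\Phi(\eta)$ for this observation, for real $s\geq0$.

For convex $\Phi$, both quantities are nondecreasing by Jensen's inequality. For $\Phi(\eta)=|2\eta-1|$, we write $\mathrm{TV}_G(\ell)$ for $\mathrm{Proj}_\Phi(\ell)$.

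### 2.2 Equivalence of the Two Models

**Assumption 2.1 (Thin Shell).** Under $\mathbb D$, $k^{1/4}(|X|^2-1)\to0$ in probability.

**Assumption 2.2 (Incompressibility).** There is $K$ such that $K/(k\log(2/\varepsilon))\to\infty$ and

$$\kappa(K):=\sup_{\mathcal C}\ \mathbb E\max_{c\in\mathcal C}\langle X,c\rangle\longrightarrow0,$$

where $\mathcal C$ ranges over subsets of the unit ball with at most $e^K$ elements.

The embedding carries at most about $k\log(2/\varepsilon)$ bits. Assumption 2.2 says that no description of somewhat greater length correlates with $X$. Both assumptions allow discrete laws.

**Theorem 2.3.** *Let $k\to\infty$ and suppose that Assumptions 2.1 and 2.2 hold. For every fixed continuous $\Phi:[0,1]\to\mathbb R$,*

$$\frac1k\sum_{\ell=1}^k\mathbb E\,\big|\mathrm{Proj}_\Phi(\ell)-\mathrm{Blur}_\Phi(\ell)\big|\longrightarrow0.\tag{1}$$

*If $\Phi$ is also convex, then for every fixed $\theta\in(0,1)$, with probability tending to one over $G$,*

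$$\mathrm{Blur}_\Phi((1-\theta)k)-\theta\ \le\ \mathrm{Proj}_\Phi(k)\ \le\ \mathrm{Blur}_\Phi((1+\theta)k)+\theta.\tag{2}$$

The factors $1\pm\theta$ allow for an abrupt rise of the distance near $k$. By (1), they are unnecessary for all but a vanishing fraction of embedding dimensions.

The proof rests on two lemmas. Let $\nu_{j,s}$ be the posterior law of $(X,Y)$ given $j$ projections and $s$ blurred copies. Call a law $\nu$ **regular** if two independent draws from it satisfy

$$\nu^{\otimes2}\big(|\langle X,X'\rangle|>2\delta\big)\le e^{-K/16},$$

where $\delta$ is supplied by the first lemma.

**Lemma 2.4.** *There are $\delta\to0$, with $\delta\ge1/k$, and a set $\Omega$ with $\mathbb D(\Omega)\to1$, such that the following hold once $(X,Y)$ is conditioned on $X\in\Omega$.*

1. *$\big||X|^2-1\big|\le\delta k^{-1/4}$.*
2. *For all $j,s\le k$, the posterior $\nu_{j,s}$ is regular with probability at least $1-3e^{-K/16}$.*

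**Lemma 2.5.** *Let $\nu$ be a regular law with $X\in\Omega$. Put*

$$\Gamma=\mathrm{Cov}_\nu(X),\qquad\lambda=|\mathrm{Cov}_\nu(Y,T(X))|^2,\qquad\omega^2=\|\Gamma\|^2+\delta/k.$$

*Let $\Delta$ be the change in $\eta=\nu(Y=1)$ caused by one further observation, which may be a projection or a blurred copy. In both cases,*

$$\big|\mathbb E\Delta^2-\lambda\big|+\mathbb E|\Delta|^3\le C\big(\sqrt\delta\,\lambda+\omega^2/\sqrt\delta\big).$$

## 3 Auditing Generative Data

### 3.1 Distributions with a Poincaré Inequality

The Poincaré constant $C_{\mathbb P}$ is the least constant with $\mathrm{Var}_{\mathbb P}f\le C_{\mathbb P}\,\mathbb E_{\mathbb P}|\nabla f|^2$ for all $C^1$ functions $f$. Write $\mu_{\mathbb P}$ and $\Sigma_{\mathbb P}$ for the mean and covariance, and $v_{\mathbb P}=\operatorname{tr}\Sigma_{\mathbb P}$ for the total variance. Linear functions show that $\|\Sigma_{\mathbb P}\|_{\rm op}\le C_{\mathbb P}$. The **effective dimension** of $\mathbb P$ is $v_{\mathbb P}/C_{\mathbb P}$.

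An $L$-Lipschitz generator with a standard Gaussian latent vector has $C_{\mathbb P}\le L^2$. Every log-concave law has $C_{\mathbb P}\le C\|\Sigma_{\mathbb P}\|_{\rm op}$, by the KLS theorem [16, Theorem 1.1]. The class is also closed under Lipschitz feature maps.

**Lemma 3.1.** *If $X$ is centered, $\mathbb E|X|^2\le1$, and its Poincaré constant is at most $1/N$, then $\kappa(K)\le2(2K/N)^{1/4}$.*

Rescale the data so that $\max(v_{\mathbb P},v_{\mathbb Q})=1$, and define

$$B(s)=\mathrm{TV}(\mathbb P_s,\mathbb Q_s),\qquad \mathbb P_s=\Big(\mathbb P*\mathcal N\big(0,\tfrac{\sigma^2}{s}I\big)\Big)\otimes\mathcal N\big(v_{\mathbb P},\tfrac{2\sigma^4}{s}\big),$$

with $\mathbb Q_s$ defined in the same way. When $v_{\mathbb P}=v_{\mathbb Q}$, this is exactly the blurred TV of [20].

**Theorem 3.2.** *Let $\mathbb P$ and $\mathbb Q$ have effective dimensions at least $N$, with $\max(v_{\mathbb P},v_{\mathbb Q})=1$. Suppose that $k\to\infty$ and $k\log(2/\varepsilon)=o(N)$. For every fixed $\theta\in(0,1)$, with probability tending to one,*

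$$B((1-\theta)k)-\theta\ \le\ \mathrm{TV}_G(k)\ \le\ B((1+\theta)k)+\theta.\tag{3}$$

*If both laws are log-concave and $k\log k=o(N)$, then (3) also holds with $\varepsilon=0$.*

Two consequences matter for auditing.

1. Generators whose intervals in (3) are disjoint are ranked in the same order by all but a vanishing fraction of projection matrices. The order is that of their blurred distances from the real data.
2. The embedding cannot detect a perturbation of mean square size $o(1/k)$, even if the original TV distance is one. Indeed, an optimal coupling and the bound $|v_{\mathbb P}-v_{\mathbb Q}|\le2W_2(\mathbb P,\mathbb Q)$ give $B(s)\le3\sqrt s\,W_2(\mathbb P,\mathbb Q)$.

### 3.2 Normality of Embeddings and Higher Moments

In a weak Gaussian channel, the posterior mean is nearly determined by finitely many moments of the prior.

**Lemma 3.3.** *Let $V$ be centered with Poincaré constant at most one, and let $W=\sqrt t\,V+Z$ with $t\le1$. For each integer $r\ge2$ there is a polynomial map $\pi$, determined by $t$ and the moments of $V$ of order at most $r$, such that*

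$$\mathbb E\,\big|\mathbb E[V\mid W]-\pi(W)\big|^2\le C_r\,t^r\,\mathbb E|V|^2 .$$

**Theorem 3.4.** *Fix $r\ge2$.*

*(a) Let $\mathbb P,\mathbb Q$ have total variance one, effective dimensions at least $N\to\infty$, and equal moments up to order $r$. If $k=o(N^{r/(r+1)})$ and $\varepsilon\ge\exp(-N^{1/(r+1)})$, then $\mathbb E\,\mathrm{TV}_G(k)\to0$.*

*(b) There are such pairs, with $N\asymp p$ and $\mathbb Q$ Gaussian, for which the following holds for every $\varepsilon\in[0,1]$. The mean $\mathbb E\,\mathrm{TV}_G(k)$ stays bounded away from zero if $k\gtrsim N^{r/(r+1)}$, and tends to one if $k/N^{r/(r+1)}\to\infty$.*

Let $\mathcal H$ be the class of quadratic polynomials on $\mathbb R^k$, which has dimension $d=(k+1)(k+2)/2$. Given $n$ embedded samples from each law, with empirical laws $\widehat{\mathbb P}$ and $\widehat{\mathbb Q}$, set

$$\widehat{\mathrm{TV}}=\max_{h\in\mathcal H}\big\{\widehat{\mathbb P}(h>0)-\widehat{\mathbb Q}(h>0)\big\}.$$

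**Corollary 3.5.** *Let $\mathbb P,\mathbb Q$ have effective dimensions at least $N\to\infty$, with $\max(v_{\mathbb P},v_{\mathbb Q})=1$. Suppose that $k=o(N^{2/3})$ and $\varepsilon\ge\exp(-N^{1/3})$. Then the expected TV distance between each embedded law and the Gaussian with the same mean and covariance tends to zero. Moreover,*

$$\mathbb E\,\big|\widehat{\mathrm{TV}}-\mathrm{TV}_G(k)\big|\le C\sqrt{d/n}+o(1).$$

Above $N^{2/3}$, Theorem 3.4(b) gives embeddings at distance $1-o(1)$ whose moment-matched Gaussians are identical.

### 3.3 Necessity of the Conditions

**The embedding dimension must be $o(N)$.** Take $\mathbb P=\mathcal N(0,I/p)$ and $\mathbb Q=\mathcal N(\mu,I/p)$ with $|\mu|^2=1/p$, so that $N=p$. Let $k/p\to t\in(0,1)$ and $\varepsilon\to0$. The squared Mahalanobis distance tends to $t$ after projection and to $t/(1+t)$ after blurring. Hence (3) fails for small $\theta$.

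**The noise condition in Theorem 2.3 has the right order.** Let $\mathbb P$ and $\mathbb Q$ be uniform on the even and odd vertices of $\{\pm p^{-1/2}\}^p$. Then $|X|=1$ and $\kappa(K)\le\sqrt{2K/p}$, so the theorem applies when $k\log(2/\varepsilon)=o(p)$. For $s\le p$, the quantity $|2\eta-1|$ is a product of $p$ independent factors with means bounded away from one. The blurred distance therefore tends to zero.

Now let $k\to\infty$ with $k\le p/\log p$, and take $\varepsilon=e^{-p/k}/(4\sqrt p)$. Then $k\log(2/\varepsilon)=O(p)$. For distinct vertices $x,x'$, the Gaussian small-ball bound gives

$$\Pr\big(|G(x-x')|\le4\varepsilon\sqrt k\big)\le(4\varepsilon\sqrt p)^k=e^{-p}.$$

The noise has norm at most $2\varepsilon\sqrt k$ with high probability. By a union bound over $x'$, the embedding identifies the vertex with probability tending to one. Thus $\mathrm{TV}_G(k)\to1$.

## 4 Conclusion

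An auditor working on a random projection measures a blurred TV distance, at a resolution set by the embedding dimension. For data with a Poincaré inequality, the Gaussian model for the embeddings is valid up to dimension $o(N^{2/3})$. The blur description remains valid throughout the range $k\log(2/\varepsilon)=o(N)$.

The results are asymptotic and require a large effective dimension, which we have not checked for any trained network. We do not know whether the noise can be removed for all Lipschitz generators. We also leave open the correct formula when $k$ is proportional to $N$.

## References

[1] L. Tao, S. Xu, C.-H. Wang, N. Suh, G. Cheng. Discriminative estimation of total variation distance: a fidelity auditor for generative data. arXiv:2405.15337.

[2] V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.

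[3] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

[4] E. Meckes. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. *Geometric Aspects of Functional Analysis*, 2012.

[5] G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

[6] B. Klartag. Power-law estimates for the central limit theorem for convex sets. *J. Funct. Anal.*, 2007.

[7] R. Eldan, B. Klartag. Pointwise estimates for marginals of convex bodies. *J. Funct. Anal.*, 2008.

[8] S. Bobkov, G. Chistyakov, F. Götze. Poincaré inequalities and normal approximation for weighted sums. *Electron. J. Probab.*, 2020.

[9] X. Hu. The optimal rate in the averaged random-marginal central limit theorem for log-concave measures. arXiv:2608.01081.

[10] B. Klartag. Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals. arXiv:2610.16740.

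[11] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 2019.

[12] J. Barbier, N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields*, 2019.

[13] Yu. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[15] M. Fathi. Higher-order Stein kernels for Gaussian approximation. *Studia Math.*, 2021.

[16] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[17] S. Li, I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.

[18] Z. Chen, J. Li, K. Tian, Y. Zhu. Sample-optimal estimation of the Fréchet Inception Distance. arXiv:2610.07114.

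[19] M. Seddik, C. Louart, M. Tamaazousti, R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *ICML*, 2020.

[20] R. Hore, R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.

[21] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[22] M. Fujisaki, G. Kallianpur, H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 1972.

## A Proof of Lemmas

Inequalities are asserted for all sufficiently large values of the index.

### A.1 Proof of Lemma 2.4

Choose $\delta\to0$ slowly enough that $\delta\ge\max(1/k,\sqrt{\kappa(K)})$ and that the inequality in part 1 holds with probability tending to one.

**Step 1: Removing heavy caps.** A cap is a set $\{x:\langle x,c\rangle>\delta\}$ with $|c|\le1$. As long as some cap contains more than $2e^{-K}$ of the remaining $\mathbb D$-mass, remove it. This stops after at most $e^K/2$ steps.

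Let $\mathcal C$ consist of $0$ and the vectors $c$ that were used. By Markov's inequality, the removed mass is at most $\kappa(K)/\delta\le\delta$. Let $\Omega$ be the set of remaining points that satisfy part 1. After conditioning on $\Omega$,

$$\Pr\big(|\langle X,x'\rangle|>2\delta\big)\le8e^{-K}\qquad\text{for every }|x'|\le2.\tag{4}$$

**Step 2: Bounding the posterior density.** Take as reference the law under which all observations are independent, each $U_i$ is standard Cauchy, and the $g_i$ and the blurred copies are standard Gaussian. Let $\Lambda(x)$ be the likelihood of the observations relative to this reference, and let $\bar\Lambda$ be its prior average.

Given $X$, each projection contributes to $\Lambda(X)$ an independent factor of at most $C(1+U_i^2)/\varepsilon$. Each blurred copy contributes an independent factor with mean $e^{|T(X)|^2}\le C$. Therefore $\mathbb E\Lambda(X)\le(C/\varepsilon)^k$. Since $\bar\Lambda$ is the density of the observations, $\Pr(\bar\Lambda<e^{-K/4})\le e^{-K/4}$.

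It follows that the posterior density $L=\Lambda/\bar\Lambda$, taken with respect to the prior, satisfies

$$\Pr\big(L(X)>e^{K/2}\big)\le(C/\varepsilon)^ke^{-K/4}+e^{-K/4}\le2e^{-K/8}.$$

The true $X$ is a draw from the posterior. Let $X'$ be a conditionally independent draw. Given $X'$ and the observations, (4) bounds the posterior mass of $\{L\le e^{K/2},\ |\langle x,X'\rangle|>2\delta\}$ by $8e^{-K/2}$. Hence $\Pr(|\langle X,X'\rangle|>2\delta)\le3e^{-K/8}$. Markov's inequality gives part 2. ∎

### A.2 Proof of Lemma 2.5

Let $m=\mathbb E_\nu X$. Regularity and part 1 of Lemma 2.4 give

$$|m|^2=\mathbb E_{\nu^{\otimes2}}\langle X,X'\rangle\le3\delta,\qquad\mathrm{Var}_\nu|X|^2\le\omega,\qquad\|\Gamma\|_{\rm op}\le\omega.\tag{5}$$

In particular $\lambda\le2\omega$. Note also that $k^{-2}\le\omega^2$.

**Step 1: A sufficient expansion.** For each kind of observation, we will construct a standard Gaussian reference measure $\gamma$, a set $\mathcal B$, and a decomposition $L_x=1+S_x+R_x$ of the likelihood ratio given $X=x$. With norms taken in $L^q(\gamma)$, they will satisfy the following.

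- (a) The set $\mathcal B^c$ has mass at most $Ck^{-2}$ under $\gamma$ and under every $L_x\gamma$.
- (b) We have $\mathbb E_\nu S_X=0$. The function $h=\mathbb E_\nu[(Y-\eta)S_X]$ is a polynomial of degree at most two, and $\|h\|_2^2=(1+O(\sqrt\delta))\lambda$.
- (c) We have $\|1_{\mathcal B}\,\mathbb E_\nu[fR_X]\|_2\le C\omega$ whenever $|f(X,Y)|\le1$.

These properties imply the lemma. Put $u=\mathbb E_\nu R_X$ and $e=\mathbb E_\nu[(Y-\eta)R_X]$. The observation has density $1+u$, and

$$\Delta=\frac{h+e}{1+u},\qquad|\Delta|\le1.$$

Let $\mathcal B'=\mathcal B\cap\{|u|\le1/2\}$. Where $|u|>1/2$ we have $1+|u|\le6u^2$. By (a) and (c), the complement of $\mathcal B'$ therefore has mass $O(\omega^2)$ under both $\gamma$ and $(1+u)\gamma$. On $\mathcal B'$,

$$|(1+u)\Delta^2-h^2|\le C(h^2|u|+|he|+e^2),\qquad|\Delta|^3\le C(|h|^3+e^2).$$

Gaussian hypercontractivity gives $\|h\|_4\le3\|h\|_2$. Apply Cauchy–Schwarz to these terms and to the integral of $h^2$ outside $\mathcal B'$. This yields

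$$\big|\mathbb E\Delta^2-\|h\|_2^2\big|+\mathbb E|\Delta|^3\le C\big(\lambda\omega+\sqrt\lambda\,\omega+\lambda^{3/2}+\omega^2\big).$$

Now use (b), $\lambda\le2\omega$, and $\sqrt\lambda\,\omega\le\sqrt\delta\lambda+\omega^2/\sqrt\delta$.

**Step 2: A blurred copy.** Subtract $\mathbb E_\nu T$ from the observation and call the result $y$. Write $\bar T_x=T(x)-\mathbb E_\nu T$. Then

$$L_x=\exp\big(\langle\bar T_x,y\rangle-|\bar T_x|^2/2\big).$$

Take $S_x=\langle\bar T_x,y\rangle$, and let $\mathcal B$ be the whole space. Properties (a) and (b) are immediate. The quantity $\rho=\langle\bar T_x,\bar T_{x'}\rangle$ is bounded, and

$$\mathbb E_\gamma R_xR_{x'}=e^\rho-1-\rho=O(\rho^2).$$

By (5), $\mathbb E_{\nu^{\otimes2}}\rho^2\le C\|\Gamma\|^2+C(\mathrm{Var}_\nu|X|^2)^2\le C\omega^2$. Writing the square in (c) as an expectation over two draws from $\nu$ proves (c).

**Step 3: A projection.** Put $\tau^2=\operatorname{tr}\Gamma+\varepsilon^2=\sigma^2+O(\delta)$. The observation is equivalent to $(g,y)$, where $y=(U-\langle g,m\rangle)/\tau$. Let $\gamma$ be the standard Gaussian measure for $(g,y)$. Define

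$$z=\frac{x-m}{\tau},\qquad\alpha=\frac{|x-m|^2-\operatorname{tr}\Gamma}{\tau^2}=\frac{|x|^2-\mathbb E_\nu|X|^2-2\langle x-m,m\rangle}{\tau^2}.$$

Given $X=x$, the pair $(g,y)$ is Gaussian, with $\mathrm{Cov}(g,y)=z$ and $\mathrm{Var}(y)=1+\alpha$. By (5), $|\alpha|\le C\sqrt\delta$ and $\mathbb E_\nu\alpha^2\le C\omega$. Take

$$S_x=\langle g,z\rangle y+\tfrac12\alpha(y^2-1),\qquad\mathcal B=\{y^2\le16\log k\}.$$

Since $\mathrm{Var}(y)\le2$, property (a) holds. Both $z$ and $\alpha$ are centered under $\nu$, and

$$\|h\|_2^2=\frac{|\mathrm{Cov}_\nu(Y,X)|^2}{\tau^2}+\frac{\big(\mathrm{Cov}_\nu(Y,|X|^2)-2\langle\mathrm{Cov}_\nu(Y,X),m\rangle\big)^2}{2\tau^4}.$$

This equals $(1+O(\sqrt\delta))\lambda$, which proves (b).

For (c), call a pair $(x,x')$ good if $|\langle x,x'\rangle|\le2\delta$. Set $\rho=\langle z,z'\rangle$. On good pairs, $|\rho|\le C\sqrt\delta$. Let $\varphi$ be the standard normal density, and let $\varphi_M$ be the centered bivariate normal density with covariance

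$$M=\begin{pmatrix}1+\alpha&\rho\\ \rho&1+\alpha'\end{pmatrix}.$$

Two observations of $x$ and $x'$ with the same $g$ and independent noises have density $\varphi_M$. Integrating first over $g$ gives, for good pairs,

$$\mathbb E_\gamma L_xL_{x'}=\int\frac{\varphi_M(y,y)}{\varphi(y)}\,dy=\big((1-\rho)^2-\alpha\alpha'\big)^{-1/2}.\tag{6}$$

Direct computation also gives $\mathbb E_\gamma L_xS_{x'}=\mathbb E_\gamma S_xS_{x'}=\rho+\alpha\alpha'/2$. Therefore

$$\mathbb E_\gamma R_xR_{x'}=\big((1-\rho)^2-\alpha\alpha'\big)^{-1/2}-1-\rho-\tfrac12\alpha\alpha'=O\big(\rho^2+\alpha^2\alpha'^2\big).$$

Restricting this integral to $\mathcal B$ changes it by $O(k^{-2})$. To see this, bound $|R_x|$ by $L_x+1+|S_x|$. The integrand in (6) is at most $Ce^{-y^2/4}$, which handles the term $L_xL_{x'}$. Every other term is handled by Cauchy–Schwarz, because $\mathcal B^c$ has mass at most $2k^{-4}$ under $\gamma$, $L_x\gamma$ and $L_{x'}\gamma$.

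For the remaining pairs, use $L_x\le Ck^8/\varepsilon$ on $\mathcal B$. This gives $\mathbb E_\gamma1_{\mathcal B}R_x^2\le Ck^8/\varepsilon$. By regularity, these pairs contribute at most $Ce^{-K/16}k^8/\varepsilon\le k^{-2}$. Altogether,

$$\|1_{\mathcal B}\,\mathbb E_\nu[fR_X]\|_2^2\le C\big(\|\Gamma\|^2+(\mathbb E_\nu\alpha^2)^2+k^{-2}\big)\le C\omega^2.\qquad∎$$

### A.3 Proof of Lemma 3.1

Fix $\mathcal C$ and $s>0$. Let $c^*$ maximize $\langle X,c\rangle$ over $\mathcal C$, and let $\hat c$ maximize $\langle\sqrt sX+Z,c\rangle$. We have $\mathbb E\langle Z,c^*\rangle=0$ and $\mathbb E\langle Z,\hat c\rangle\le\sqrt{2K}$. Hence

$$\mathbb E\langle X,c^*\rangle\le\mathbb E\langle X,\hat c\rangle+\sqrt{2K/s}.$$

The map $u(x)=\mathbb E[\hat c\mid X=x]$ is smooth, with $\partial_ju_i=\sqrt s\,\mathbb E[Z_j\hat c_i\mid X=x]$. Bessel's inequality gives $\|\nabla u\|^2\le s$. By Cauchy–Schwarz and the Poincaré inequality,

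$$\mathbb E\langle X,\hat c\rangle=\mathbb E\langle X,u(X)-\mathbb Eu(X)\rangle\le\sqrt{s/N}.$$

Take $s=\sqrt{2KN}$. ∎

### A.4 Proof of Lemma 3.3

**Step 1: Appell expansions.** Define symmetric tensors $\mathcal A_j$ by the power series

$$\frac{e^{\langle h,v\rangle}}{\mathbb Ee^{\langle h,V\rangle}}=\sum_j\frac{\langle h^{\otimes j},\mathcal A_j(v)\rangle}{j!}.$$

The polynomial $\mathcal A_j$ depends on moments of order at most $j$, and $\mathbb E\mathcal A_j(V)=0$ for $j\ge1$. For a symmetric tensor $\Theta$, we have $\nabla\langle\Theta,\mathcal A_j\rangle=j\,\Theta[\mathcal A_{j-1}]$, where brackets denote contraction. Iterating the Poincaré inequality, and then using duality, gives

$$\|\langle\Theta,\mathcal A_j\rangle\|_2\le j!\,\|\Theta\|,\qquad\|\mathbb E[f\otimes\mathcal A_j]\|\le j!\,\|f\|_2.\tag{7}$$

Here norms are in $L^2$ of the law of $V$, and $f$ may be tensor-valued.

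For smooth $u$, consider the remainder $u-\sum_{l<q}\langle\mathbb E\nabla^lu,\mathcal A_l\rangle/l!$. All its derivatives of order below $q$ have mean zero. By $q$ applications of the Poincaré inequality, its norm is at most $\|\nabla^qu\|_2$.

Let $\psi$ be bounded, with $\mathbb E\psi(W)^2\le1$. Let $H_j$ be the Hermite tensors, and set

$$\psi_j(v)=\mathbb E\big[H_j(Z)\,\psi(\sqrt t\,v+Z)\big],\qquad a_j=\mathbb E\psi_j(V).$$

Then $\nabla\psi_j=\sqrt t\,\psi_{j+1}$, and Bessel's inequality gives $\|\psi_j\|_2\le\sqrt{j!}$. Expanding $u=\psi_j$ yields

$$\mathbb E\langle f,\psi_j\rangle=\sum_{l<q}\frac{t^{l/2}}{l!}\big\langle\mathbb E[f\otimes\mathcal A_l],a_{j+l}\big\rangle+O\big(t^{q/2}\|f\|_2\big).\tag{8}$$

The implied constants here and below depend only on the orders involved.

**Step 2: Polynomials of the observation.** Let $\mathcal A^W_j$ be the Appell tensors of $W$. Multiplying generating functions shows that

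$$\langle\Theta,\mathcal A^W_j(W)\rangle=\sum_{i=0}^j\binom ji t^{i/2}\big\langle\Theta[\mathcal A_i(V)],H_{j-i}(Z)\big\rangle.$$

Multiply by $\psi(W)$ and take expectations. Apply (8) to each term with $1\le i<q$, with $f=\Theta[\mathcal A_i]$ and order $q-i$. The terms with $i\ge q$ are $O(t^{q/2}\|\Theta\|)$. We obtain

$$\mathbb E\big[\langle\Theta,\mathcal A^W_j\rangle\psi\big]=\langle\Theta,a_j\rangle+\sum_{\substack{1\le i\le j,\ l\ge1\\ i+l<q}}t^{(i+l)/2}\langle J_{jil}\Theta,a_{j-i+l}\rangle+O\big(t^{q/2}\|\Theta\|\big).\tag{9}$$

The linear maps $J_{jil}\Theta=\binom ji\mathbb E[\Theta[\mathcal A_i]\otimes\mathcal A_l]/l!$ have dimension-free norms by (7). They depend only on moments of order at most $i+l$.

**Step 3: Elimination.** Fix a coordinate $V_e$. By (8) with $j=0$ and $q=r$, the following identity holds with $\pi_e=0$ and $b_0=1$:

$$\mathbb E\big[(V_e-\pi_e(W))\psi\big]=\sum_{b=b_0}^{r-1}t^{b/2}\sum_{j\le b}\langle\Theta_{b,j},a_j\rangle+O\big(t^{r/2}\|V_e\|_2\big).$$

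The tensors satisfy $\|\Theta_{b,j}\|\le C_r\|V_e\|_2$. They do not depend on $\psi$, and they involve only moments of order at most $r$. We may symmetrize them, since $a_j$ is symmetric.

Add $t^{b_0/2}\sum_j\langle\Theta_{b_0,j},\mathcal A_j^W\rangle$ to $\pi_e$, and apply (9) with $q=r-b_0$. This cancels the terms with $b=b_0$. Each new term has order $b_0+i+l<r$ and tensor index $j-i+l\le b_0+i+l$. So the identity holds with $b_0+1$ in place of $b_0$, with the same properties.

When $b_0=r$, only the error term remains. Taking the supremum over $\psi$ gives

$$\|\mathbb E[V_e\mid W]-\pi_e(W)\|_2\le C_rt^{r/2}\|V_e\|_2.$$

Square and sum over $e$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 2.3

By uniform approximation, it suffices to prove (1) for polynomial $\Phi$.

**Step 1: Conditioning on $\Omega$.** Let $p_1,p_0$ be the joint densities of the observation and the two label values. Then

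$$\mathbb E\Phi(\eta)=\int(p_1+p_0)\,\Phi\Big(\frac{p_1}{p_1+p_0}\Big).$$

The integrand is a Lipschitz function of $(p_1,p_0)$. Conditioning on $X\in\Omega$ therefore changes both quantities in (1) by at most $C_\Phi\mathbb D(\Omega^c)$, uniformly in $\ell$ and $G$. From now on we work under this conditioning.

**Step 2: Summing the errors.** Attach subscripts $j,s$ to the quantities defined by $\nu_{j,s}$, and put

$$\mathcal E_{j,s}=\mathbb E\big[\sqrt\delta\,\lambda_{j,s}+\omega_{j,s}^2/\sqrt\delta\big]+\Pr(\nu_{j,s}\text{ is not regular}).$$

We claim that for every $j\le k$,

$$\sum_{s<k}\mathcal E_{j,s}\le C\sqrt\delta.\tag{10}$$

Consider one further blurred copy $W$ under any posterior $\nu$. Since $T$ is bounded, $\mathrm{Cov}_\nu(W)\preceq CI$. For bounded $f$, correlating with $\langle\mathrm{Cov}_\nu(f,T),W\rangle$ gives

$$\mathrm{Var}\big(\mathbb E_\nu[f\mid W]\big)\ge C^{-1}|\mathrm{Cov}_\nu(f,T)|^2.$$

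For fixed $j$, posterior means are martingales in $s$. Taking $f=Y$ gives $\sum_{s<k}\mathbb E\lambda_{j,s}\le C$. Taking the coordinates of $X$ gives

$$\sum_{s<k}\mathbb E\|\Gamma_{j,s}\|^2\le C\,\mathbb E|m_{j,k}|^2\le C\delta,$$

by (5) and Lemma 2.4. Thus $\sum_{s<k}\mathbb E\omega_{j,s}^2\le C\delta$. The probabilities of irregularity sum to at most $3ke^{-K/16}\le\sqrt\delta$. This proves (10).

**Step 3: Exchanging one observation.** Let

$$F_{j,s}=\mathbb E[\Phi(\eta_{j,s})\mid g_1,\dots,g_j].$$

Then $F_{\ell,0}=\mathrm{Proj}_\Phi(\ell)$, and $F_{0,\ell}=\mathrm{Blur}_\Phi(\ell)$ is deterministic.

Let $D$ be either $F_{j+1,s}-F_{j,s}$ or $F_{j,s+1}-F_{j,s}$, and let $\Delta$ be the corresponding change in $\eta$. In both cases $\Delta$ has mean zero given the previous observations and $G$. Taylor's formula therefore gives $|D|\le C_\Phi\mathbb E[\Delta^2\mid G]$. By Jensen's inequality and Lemma 2.5,

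$$\mathbb ED^2\le C_\Phi\,\mathbb E|\Delta|^3\le C_\Phi\mathcal E_{j,s}.$$

Expanding one order further, Lemma 2.5 also gives

$$\mathbb E\,\Big|\mathbb E\big[D-\tfrac12\Phi''(\eta_{j,s})\lambda_{j,s}\ \big|\ g_1,\dots,g_j\big]\Big|\le C_\Phi\mathcal E_{j,s}.$$

On irregular posteriors we have used only that $\Delta$ and $\lambda$ are bounded. The leading term is the same for both choices of $D$. Hence, with $\chi(x)=(x-F_{0,\ell})^2$,

$$\big|\mathbb E\chi(F_{j+1,s})-\mathbb E\chi(F_{j,s+1})\big|\le C_\Phi\mathcal E_{j,s}.$$

**Step 4: Telescoping.** Summing along $j+s=\ell-1$ gives

$$\mathbb E(F_{\ell,0}-F_{0,\ell})^2\le C_\Phi\sum_{j+s=\ell-1}\mathcal E_{j,s}.$$

By (10), the average of the right side over $\ell\le k$ is at most $C_\Phi\sqrt\delta$. This proves (1).

The assumptions also hold with $2k$ in place of $k$. Applying (1) with $2k$, we find integers $\ell_-\in[(1-\theta)k,k]$ and $\ell_+\in[k,(1+\theta)k]$ for which

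$$\mathbb E|\mathrm{Proj}_\Phi(\ell_\pm)-\mathrm{Blur}_\Phi(\ell_\pm)|\to0.$$

For convex $\Phi$, monotonicity now gives (2). ∎

### B.2 Proof of Theorem 3.2

By symmetry and translation, assume $v_{\mathbb P}=1$ and $\mu_{\mathbb P}=0$. Write $\mu=\mu_{\mathbb Q}$. Both Poincaré constants are at most $1/N$.

Let $\Sigma$ be either covariance, with trace $v$. For a unit vector $u$, the variable $|\Sigma^{1/2}G^Tu|$ has second moment $v$ and is a $\sqrt{v/N}$-Lipschitz function of $G$. Gaussian concentration and a net of size $C^k$ show that, with probability tending to one,

$$\tfrac12vI\preceq G\Sigma G^T\preceq2vI.\tag{11}$$

By passing to subsequences, it suffices to treat three cases.

**Case 1: $k|\mu|^2\to\infty$.** Along the direction $G\mu$, the embedded means differ by $|G\mu|=(1+o_P(1))\sqrt k|\mu|$. The variances are bounded by (11). Thus $\mathrm{TV}_G(k)\to1$ in probability. The direction $\mu$ shows in the same way that $B((1-\theta)k)\to1$.

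In the remaining cases $k|\mu|^2=O(1)$. The Poincaré inequality applied to $|x|^2$ then gives, under either law,

$$\mathbb E\big||X|^2-v\big|\le C(N^{-1/2}+k^{-1})=o(k^{-1/2}).\tag{12}$$

**Case 2: $\sqrt k\,(1-v_{\mathbb Q})\to\infty$.** Given $X$, the statistic $k^{-1}\sum_iU_i^2$ has the law of $(|X|^2+\varepsilon^2)\chi_k^2/k$. It therefore equals $v+\varepsilon^2+O_P(k^{-1/2})$ and separates the two laws. Hence $\mathbb E\,\mathrm{TV}_G(k)\to1$. The scalar factor in the definition of $B$ gives $B((1-\theta)k)\to1$.

**Case 3: $\sqrt k\,(1-v_{\mathbb Q})=O(1)$.** Assumption 2.1 follows from (12). For Assumption 2.2, take $K=\sqrt{Nk\log(2/\varepsilon)}$. Lemma 3.1 gives

$$\kappa(K)\le2(2K/N)^{1/4}+|\mu|\to0.$$

So Theorem 2.3 applies. By (12), replacing $|X|^2$ by $v$ in the last coordinate of $\sqrt s\,T(X)+Z$ changes each law by $o(1)$ in TV, uniformly for $s\le2k$. After this replacement the distance is $B(s)$. This proves (3).

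**Removing the noise for log-concave laws.** Apply the result with $\varepsilon=k^{-2}$. Since $\sigma\to1$, the change from $\sigma$ to $1$ in $B$ is absorbed by adjusting $\theta$. In Cases 1 and 2, the noiseless distance tends to one by data processing.

For Case 3, we use that an isotropic log-concave density $f$ on $\mathbb R^k$ satisfies $f(y)\ge e^{-Ck}\max f$ for $|y|\le1/9$ [21, Theorem 5.14]. Let $a=9|h|\le1/2$. For $h'\in\{0,h\}$, log-concavity gives

$$f((1-a)x+h')\ge f(x)^{1-a}f(h'/a)^a\ge e^{-Cka}f(x).$$

Consequently $\int\min\{f(y),f(y+h)\}\,dy\ge e^{-Cka}(1-a)^k$. A translation by $h$ thus changes the law by at most $Ck|h|$ in TV, and this bound is trivial for $|h|>1/18$.

Given $G$, the vector $GX$ is log-concave, and its covariance is at least $I/4$ by (11). Adding the noise changes its law by at most $Ck^{3/2}\varepsilon\to0$. ∎

### B.3 Proof of Theorem 3.4

**(a)** By monotonicity, we may increase $k$ so that $k\to\infty$. The conditions of Theorem 3.2 then hold, so it suffices to show that $B(2k)\to0$. The total variances agree, so the scalar factor in $B$ plays no role.

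Center the data, set $V=\sqrt N X$, and let $\eta_t$ be the posterior probability of $Y=1$ given $W_t=\sqrt tV+Z$. Realize these observations through the process $tV+\beta_t$, where $\beta$ is a Brownian motion. The filtering equation [22] states that $d\eta_t$ is the inner product of $\mathrm{Cov}(Y,V\mid W_t)$ with the increment of a standard Brownian motion. Therefore

$$\frac d{dt}\mathbb E\eta_t^2=\mathbb E\big[\eta_t^2(1-\eta_t)^2\,|m_{\mathbb P}-m_{\mathbb Q}|^2\big],$$

where $m_{\mathbb P}$ and $m_{\mathbb Q}$ are the posterior means of $V$ under the two laws.

Lemma 3.3 provides the same polynomial $\pi$ for both laws. The derivative is thus at most

$$2\,\mathbb E\big[\eta_t|m_{\mathbb P}-\pi|^2+(1-\eta_t)|m_{\mathbb Q}-\pi|^2\big]=\mathbb E_{\mathbb P}|m_{\mathbb P}-\pi|^2+\mathbb E_{\mathbb Q}|m_{\mathbb Q}-\pi|^2\le C_rNt^r.$$

Integrating up to $t=2k/(\sigma^2N)$ gives

$$B(2k)^2\le\mathbb E(2\eta_t-1)^2\le C_r\,k^{r+1}/N^r\longrightarrow0.$$

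**(b)** Let $b$ be smooth and compactly supported, with $\int b\ne0$. Scale it so that $\varphi+b^{(r+1)}$ lies between $\varphi/2$ and $2\varphi$. This is a probability density, and its Poincaré constant is at most $4$ by comparison with $\varphi$. It has Gaussian moments up to order $r$ and a different moment of order $r+1$.

Let $V$ have independent coordinates with this density. Let $\mathbb P$ be the law of $V/\sqrt p$, and let $\mathbb Q=\mathcal N(0,I/p)$. By tensorization, both effective dimensions are at least $p/4$.

By monotonicity, it suffices to treat $\varepsilon=1$ and $k=o(p)$. The blurred observation at level $s$ has independent coordinates $W_i=\sqrt t\,V_i+Z_i$, where $t=s/(2p)\to0$. The means of $p^{-1/2}\sum_iW_i^{r+1}$ under the two laws differ by $c_r\sqrt{p\,t^{r+1}}$, with $c_r\neq0$. Under each law, this statistic, once centered, is asymptotically normal with variance $\mathrm{Var}(Z_1^{r+1})$.

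Hence $B(s)$ stays bounded away from zero if $s\gtrsim p^{r/(r+1)}$, and tends to one if $s/p^{r/(r+1)}\to\infty$. Theorem 3.2 transfers both statements to $\mathrm{TV}_G(k)$. ∎

### B.4 Proof of Corollary 3.5

The Gaussian with the mean and covariance of $\mathbb P$ has Poincaré constant $\|\Sigma_{\mathbb P}\|_{\rm op}\le C_{\mathbb P}$. Its effective dimension is therefore at least $N$. Apply Theorem 3.4(a) with $r=2$ to this pair, and likewise to $\mathbb Q$. Rescaling either law to total variance one can only increase the relative noise level, and additional noise can only decrease TV. This proves the first assertion.

The Bayes classifier for two Gaussians has the form $\{h>0\}$ with $h\in\mathcal H$. By the first assertion, the supremum over $\mathcal H$ of the difference of population probabilities is within $o(1)$ of $\mathrm{TV}_G(k)$ in expectation. The sets $\{h>0\}$ have VC dimension at most $d$. Replacing population laws by empirical laws therefore changes this supremum by at most $C\sqrt{d/n}$ in expectation. ∎
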